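\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\df}{\mathrm{d}}
\newcommand{\pd}{\partial}
\newcommand{\bb}[1]{\mathbb{#1}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\gvec}[1]{\boldsymbol{#1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\softmax}{softmax}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\thispagestyle{empty}

\begin{center}
\textbf{\Large Hyperbolicity and geodesic distance\\[4pt] beyond the Concrete distribution}\\
\vspace{40pt}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Abstract}
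\end{center}
Chow showed that the information metric of the Concrete distribution on $K$ categories is hyperbolic space. We extend this theorem to the inverse Schl\"omilch family, which has $2K$ parameters. The family is foliated by hyperbolic spaces, one of them the Concrete family, whose squared curvature radii fill exactly the interval $(K-1, 2K-2)$. We determine the Fisher--Rao distance between any two members of the full family, up to an additive error depending only on $K$, as the length of a shortest route in a Euclidean polyhedral complex. It follows that the full family is Gromov hyperbolic if and only if $K = 2$. To leading order, the distance does not change when paths may pass through softmax distributions with arbitrary independent log-concave noise.

\newpage

\section{Introduction}

The Concrete, or Gumbel-softmax, distribution \cite{mamnte, jagupo} is obtained by adding independent Gumbel noise to $K$ log-probabilities $\log \beta_i$, dividing by a temperature $\tau$ and applying the softmax function. Chow \cite{concrete} proved that its information metric is hyperbolic space $\bb H^K$ of curvature $-1/\ell^2$, with $\ell^2 = (K-1)(K\pi^2/6+1)/(K+1)$, and deduced the Fisher--Rao distance.

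Chow's computation makes auxiliary use of the inverse Schl\"omilch distribution \cite{chow}, which has an additional Dirichlet vector $\gvec\alpha$ and is Concrete when $\gvec\alpha = \vec 1$. Up to a reflection of the sample space, which does not affect the information metric, this is the shifted-scaled Dirichlet or simplicial generalized beta distribution of compositional data analysis (see \cite{chow, graf}). Its information manifold thus contains both the Concrete manifold and the Dirichlet manifold. The latter is complete and negatively curved, by a theorem of Le Brigant, Preston and Puechmorel \cite{lebrprpu}. In this article, we determine how much of Chow's hyperbolic geometry persists in the full family.

We first compute the full information metric. For $K = 2$ the family is equivalent to the log-$F$ and generalized beta families, whose Fisher information is known \cite{prentice, brazauskas}. Each leaf of fixed $\gvec\alpha$ is a hyperbolic space. This is to be expected, since a leaf is a location-scale family \cite{sabobe, giadeg}, and every left-invariant metric on the group of translations and dilations has constant negative curvature \cite{milnor}. We find the curvature radius $\ell(\gvec\alpha)$ and the sharp bounds $K - 1 < \ell(\gvec\alpha)^2 < 2(K-1)$.

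Our main result, Theorem \ref{main}, concerns the distance when all $2K$ parameters may vary. Translations and dilations then no longer act transitively, and the metric is incomplete. Exact Fisher--Rao distances are available for few families \cite{mimepico}, and otherwise one generally relies on bounds \cite{nielsen}. We do not obtain an exact formula either, but we give one whose error is $O(K^3)$ uniformly over all pairs of distributions. For $K = 2$, it says that distances in the four-dimensional family agree, up to a constant, with distances in the hyperbolic plane of curvature $-1$. For $K \geq 3$, it shows that the family contains Euclidean space $\bb R^{K-1}$ up to bounded error, so is not hyperbolic even in Gromov's sense. It also measures the shortcuts that become available between two Concrete distributions: at large separation, their hyperbolic distance is reduced by a factor between $\ell/\sqrt{K-1}$ and $\ell$, and both extremes occur.

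The main difficulty is the lower bound, because a path might save length by repeatedly changing $\gvec\alpha$. We exclude this by building a $1$-Lipschitz map from the entropies of subcompositions. It combines the neutrality of the Dirichlet distribution \cite{conmos} with an instance of the varentropy inequality of Nguyen and Wang (see \cite{frmawa}). The general form of that inequality then shows that no other independent log-concave noise gives a further shortcut at leading order. This covers, for example, Gaussian noise and a separate temperature for each category.

In Section 2, we review the inverse Schl\"omilch distribution and compute the entropies that we need. In Section 3, we obtain the information metric and its hyperbolic leaves. In Section 4, we prove the distance formula and draw its consequences. In Section 5, we treat general log-concave noise.

\section{Inverse Schl\"omilch distribution}

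Throughout, $K \geq 2$. Bold symbols are vectors in $\bb R^K$, with $\vec 1 = (1, \ldots, 1)$ and standard basis $\vec e_i$. We write $A_i = \alpha_1 + \ldots + \alpha_i$ and $\alpha_+ = A_K$, and $\psi$ is the digamma function. Constants implied by $O(\cdot)$ are absolute, except for any dependence shown by subscripts.

\subsection{Basic properties}

Let $\alpha_i, \beta_i, \tau > 0$, and let $G_i \sim \textrm{Gamma}(\alpha_i, 1)$ be independent. The distribution $IS(\gvec\alpha, \gvec\beta, \tau)$ is the law of
\begin{equation}
\vec X = \softmax(\vec Z), \qquad Z_i = (\log\beta_i - \log G_i)/\tau ,
\end{equation}
where $\softmax(\vec z)_i = e^{z_i}/\sum_j e^{z_j}$. Rescaling $\gvec\beta$ has no effect, so the parameters form a manifold $\cM$ of dimension $2K$.

Observing $\vec X$ is equivalent to observing the log-ratios $Z_i - Z_1$, $i = 2, \ldots, K$. Since $Y_i = G_i/\sum_j G_j$ defines a Dirichlet vector, the log-ratios have density
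\begin{equation}
p = \tau^{K-1}\,\Gamma(\alpha_+) \prod_{i=1}^K \frac{y_i^{\alpha_i}}{\Gamma(\alpha_i)}, \qquad \vec y = \softmax(\log\gvec\beta - \tau\vec z).
\label{density}
\end{equation}
This density and its derivatives decay exponentially, locally uniformly in the parameters. That justifies the integrations by parts and differentiations under the integral in Sections 2--4. The score is $S = \df \log p$, where $\df$ acts on the parameters. The information metric is $\df s^2 = \bb E(S^2)$, and $d(P, P')$ denotes the infimum of the lengths of paths in $\cM$ from $P$ to $P'$.

We use three functions of $a > 0$:
\begin{equation}
\kappa(a) = a\psi'(a+1), \qquad w(a) = \frac{\sqrt{1+a}}{a}, \qquad F(a) = \log\Gamma(a) - a\psi(a) + a .
\end{equation}
Note that $a^2\psi'(a) = 1 + a\kappa(a)$, and that $w$ is a decreasing bijection of $(0,\infty)$ with
\begin{equation}
\frac{\df\log w}{\df\log a} = -\frac{a+2}{2a+2} \in (-1, 0).
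\label{wslope}
\end{equation}

\begin{lemma}
\label{special}
The function $\kappa$ increases strictly from $0$ to $1$, with $\kappa(a) = O(a)$ as $a \to 0$ and $\kappa(a) = 1 - 1/(2a) + O(a^{-2})$ as $a \to \infty$. The function $F$ is convex, and $F - \log w$ is bounded.
\end{lemma}

\begin{proof}
The standard integral for the trigamma function gives
\[
\kappa(a) = \int_0^\infty \frac{x/a}{e^{x/a} - 1}\, e^{-x}\,\df x, \qquad a\psi'(a) = \int_0^\infty \frac{x/a}{1 - e^{-x/a}}\, e^{-x}\,\df x .
\]
The first fraction increases with $a$ from $0$ to $1$. The second decreases, so $F'(a) = 1 - a\psi'(a)$ increases. The expansions of $\log\Gamma$ at $0$ and $\infty$ give the stated behaviour of $\kappa$. They also give $F(a) = -\log a + O(1)$ as $a \to 0$ and $F(a) = -\frac12\log a + O(1)$ as $a \to \infty$.
\end{proof}

We assign to each category a location, a scale and a log-scale,
\begin{equation}
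\mu_i = \frac{\log\beta_i - \psi(\alpha_i+1)}{\tau}, \qquad \sigma_i = \frac{w(\alpha_i)}{\tau}, \qquad u_i = \log\sigma_i .
\end{equation}
Then $\gvec\mu \in \bb R^K/\bb R\vec 1$, $\vec u \in \bb R^K$ and $\tau > 0$ are global coordinates on $\cM$. From $\bb E Z_i = \mu_i + 1/(\tau\alpha_i)$ and $\Var Z_i = \psi'(\alpha_i)/\tau^2$, we have
\begin{equation}
|\bb E Z_i - \mu_i| \leq \sigma_i, \qquad \Var Z_i \leq \sigma_i^2, \qquad \tfrac12 \log\Var Z_i = u_i + O(1).
\label{moments}
\end{equation}

\subsection{Entropies of subcompositions}

Let $p_i$ be the density of $(Z_2 - Z_1, \ldots, Z_i - Z_1)$, with $p_1 = 1$. Define the entropies $H_i = -\bb E\log p_i$, and the conditional entropies $h_i = H_i - H_{i-1}$ for $i = 2, \ldots, K$.

\begin{proposition}
\label{entropy}
The conditional entropies of $IS(\gvec\alpha, \gvec\beta, \tau)$ are
\begin{equation}
h_i = F(\alpha_i) + F(A_{i-1}) - F(A_i) - \log\tau ,
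\label{hi}
\end{equation}
and they satisfy $\sum_{i=2}^K \df h_i^2 \leq \df s^2$ on $\cM$.
\end{proposition}

\begin{proof}
The ratios $B_i = G_i/(G_1 + \ldots + G_i)$, $i \geq 2$, are independent, with $B_i \sim \textrm{Beta}(\alpha_i, A_{i-1})$ \cite{conmos}. Each $p_i$ has the form \eqref{density} for the first $i$ categories, so
\[
T_i := \log\frac{p_i}{p_{i-1}} = \log\frac{\tau\,\Gamma(A_i)}{\Gamma(\alpha_i)\Gamma(A_{i-1})} + \alpha_i\log B_i + A_{i-1}\log(1 - B_i).
\]
Taking expectations gives \eqref{hi}. The $T_i$ are independent and, with $a = \alpha_i$ and $b = A_{i-1}$,
\begin{align*}
\Var T_i & = a^2\psi'(a) + b^2\psi'(b) - (a+b)^2\psi'(a+b) \\
& = 1 + a\kappa(a) + b\kappa(b) - (a+b)\kappa(a+b) < 1 ,
\end{align*}
because $\kappa$ increases. Differentiating $H_i = -\int p_i\log p_i$ gives $\df H_i = -\bb E(S\log p_i)$, so $\df h_i = -\Cov(S, T_i)$. For any unit vector $(\lambda_i)$, the Cauchy--Schwarz inequality now gives $(\sum_i \lambda_i\,\df h_i)^2 \leq \Var(\sum_i\lambda_i T_i)\,\df s^2 \leq \df s^2$.
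\end{proof}

\section{Fisher information and the information metric}

The metric takes a compact form in terms of the one-forms
\begin{equation}
\omega_i = \tau\,\df\mu_i + \psi'(\alpha_i+1)\,\df\alpha_i, \qquad \bar\omega = \frac{1}{\alpha_+}\sum_{i=1}^K\alpha_i\omega_i ,
\end{equation}
and the positive function $\ell(\gvec\alpha)$ defined by
\begin{equation}
\ell(\gvec\alpha)^2 = K - 1 + \frac{1}{\alpha_+ + 1}\sum_{i=1}^K(\alpha_+ - \alpha_i)\,\kappa(\alpha_i).
\label{ell}
\end{equation}

\begin{theorem}
\label{metricthm}
The information metric of the inverse Schl\"omilch distribution is positive definite, and is given by
\begin{align}
\df s^2 & = \ell(\gvec\alpha)^2\,\frac{\df\tau^2}{\tau^2} + \sum_{i<j}\frac{\alpha_i\alpha_j}{\alpha_+ + 1}(\omega_i - \omega_j)^2 + \sum_i\psi'(\alpha_i)\,\df\alpha_i^2 - \psi'(\alpha_+)\,\df\alpha_+^2 \nonumber \\
& \qquad + 2\,\frac{\df\tau}{\tau}\bigg(\sum_i\frac{\df\alpha_i}{\alpha_i} - \frac{\df\alpha_+}{\alpha_+}\bigg) - 2\sum_i(\omega_i - \bar\omega)\,\df\alpha_i .
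\label{metric}
\end{align}
\end{theorem}

\begin{proof}
Put $U_i = \alpha_i - \alpha_+Y_i$, $N_i = \log Y_i - \psi(\alpha_i+1)$ and $V = K - 1 + \sum_i U_iN_i$. Differentiating \eqref{density} and using $\sum_i U_i = 0$, we find
\begin{equation}
S = \sum_i(\log Y_i - \bb E\log Y_i)\,\df\alpha_i + \sum_i U_i\,\omega_i + V\,\frac{\df\tau}{\tau}.
\label{score}
\end{equation}

Regard $\vec y = \softmax(\vec q)$ as a function of $\vec q \in \bb R^K/\bb R\vec 1$, and let $\pd_i = \pd/\pd q_i$. The logarithm of the density of $\vec q$ has derivatives $U_i$. The dilation field $\cE = \sum_i N_i\pd_i$ has divergence $K - 1$. Integration by parts therefore gives
\[
\bb E(U_i\phi) = -\bb E(\pd_i\phi), \qquad \bb E(V\phi) = -\bb E(\cE\phi)
\]
for the functions $\phi$ used below. In particular, $\bb E U_i = \bb E V = 0$. Since $\pd_i\log y_j = \delta_{ij} - y_i$, the first identity gives
\begin{equation}
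\bb E(U_i\log Y_j) = \frac{\alpha_i}{\alpha_+} - \delta_{ij}, \qquad \bb E(U_iU_j) = \frac{\alpha_+\alpha_i\delta_{ij} - \alpha_i\alpha_j}{\alpha_+ + 1}.
\label{Umoments}
\end{equation}
For the second identity, we compute
\begin{gather*}
\cE\log Y_j = \sum_i Y_i(N_j - N_i), \qquad \cE U_j = -\alpha_+\sum_i Y_iY_j(N_j - N_i), \\
\cE V = V - (K-1) - \alpha_+\sum_{i<j}Y_iY_j(N_j - N_i)^2 .
\end{gather*}
As in \cite{concrete}, we absorb a factor $Y_i$ by shifting $\gvec\alpha$ to $\gvec\alpha + \vec e_i$. For $i \neq j$, the Dirichlet log-ratio $\log(Y_j/Y_i)$ has mean $\psi(\alpha_j) - \psi(\alpha_i)$ and variance $\psi'(\alpha_i) + \psi'(\alpha_j)$. After the shifts, this gives
\begin{gather*}
\bb E[Y_i(N_j - N_i)] = -\frac{\alpha_i}{\alpha_+\alpha_j}, \qquad \bb E[Y_iY_j(N_j - N_i)] = 0, \\
\bb E[Y_iY_j(N_j - N_i)^2] = \frac{\alpha_j\kappa(\alpha_i) + \alpha_i\kappa(\alpha_j)}{\alpha_+(\alpha_+ + 1)} .
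\end{gather*}
Hence
\begin{equation}
\bb E(V\log Y_j) = \frac{1}{\alpha_j} - \frac{1}{\alpha_+}, \qquad \bb E(VU_j) = 0, \qquad \bb E(V^2) = \ell(\gvec\alpha)^2 .
\label{Vmoments}
\end{equation}
We obtain \eqref{metric} by squaring \eqref{score} and using \eqref{Umoments}, \eqref{Vmoments} and the Dirichlet covariance $\Cov(\log Y_i, \log Y_j) = \delta_{ij}\psi'(\alpha_i) - \psi'(\alpha_+)$.

Finally, suppose that the score of a tangent vector vanishes identically. Near an interior point of the face $y_i = 0$, it equals
\[
(\df\alpha_i + \alpha_i\,\df\tau/\tau)\log y_i - \alpha_+(\df\tau/\tau)\,y_i\log y_i
\]
plus a function that is smooth up to the face. So $\df\tau = \df\alpha_i = 0$ for every $i$. Then $\sum_i y_i\,\df\mu_i$ is constant on the simplex, and $\df\gvec\mu$ is a multiple of $\vec 1$.
\end{proof}

\begin{theorem}
\label{leaves}
For each fixed $\gvec\alpha$, the information metric is hyperbolic space $\bb H^K$ with sectional curvature $-1/\ell(\gvec\alpha)^2$. The set of values of $\ell(\gvec\alpha)^2$ is the open interval $(K-1, 2K-2)$.
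\end{theorem}

\begin{proof}
With $\gvec\alpha$ fixed, $\omega_i = \tau\,\df\mu_i$ and only the first two terms of \eqref{metric} remain. Define $\xi_K = 1/\tau$ and
\[
\xi_i = \frac{1}{\ell(\gvec\alpha)}\sqrt{\frac{\alpha_+A_i\,\alpha_{i+1}}{(\alpha_+ + 1)A_{i+1}}}\,\bigg(\mu_{i+1} - \frac{1}{A_i}\sum_{j \leq i}\alpha_j\mu_j\bigg), \qquad i = 1, \ldots, K-1 .
\]
The weighted Helmert decomposition of a sum of squares gives
\[
\sum_{i<j}\frac{\alpha_i\alpha_j}{\alpha_+ + 1}(\df\mu_i - \df\mu_j)^2 = \ell(\gvec\alpha)^2\sum_{i<K}\df\xi_i^2 .
\]
Therefore $\df s^2 = \ell(\gvec\alpha)^2\sum_{i=1}^K\df\xi_i^2/\xi_K^2$ on the whole half-space $\xi_K > 0$.

The bounds on $\ell(\gvec\alpha)^2$ follow from $0 < \kappa < 1$ and $\sum_i(\alpha_+ - \alpha_i) = (K-1)\alpha_+$. Every intermediate value occurs, since $\ell(a\vec 1)^2 = (K-1)[1 + Ka\kappa(a)/(Ka+1)]$ tends to the two endpoints as $a \to 0$ and $a \to \infty$.
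\end{proof}

Setting $\gvec\alpha = \vec 1$, so that $\kappa(\alpha_i) = \pi^2/6 - 1$, recovers the theorem of \cite{concrete}.

\section{Geodesic distance}

We now let all parameters vary. We first define the quantity that approximates the distance, and then prove matching upper and lower bounds.

\subsection{Routes in the tropical hyperplane}

Only differences of the $Z_i$ are observed, so the smallest scale is largely hidden by the others. This leads us to the set
\[
\cB = \{\vec v \in \bb R^K : \textstyle\min_i v_i \text{ is attained at least twice}\},
\]
known as the tropical hyperplane. It is the union of the \emph{sheets} $\cB_k = \{\vec v : v_k = \min_{i \neq k}v_i\}$. Each point lies in at least two sheets, and every sheet contains the line $\bb R\vec 1$. The coordinates $(v_i)_{i \neq k}$ identify $\cB_k$ with Euclidean space $\bb R^{K-1}$, and the resulting distances agree where sheets overlap.

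A \emph{route} is a finite sequence of points of $\cB$, its vertices, in which consecutive points share a sheet. Its length is the sum of the Euclidean lengths of its steps. Let $\rho(\vec v, \vec v')$ be the infimum of the lengths of routes from $\vec v$ to $\vec v'$. This is a metric, for which each coordinate is $1$-Lipschitz. For $\vec r \in [-\infty, \infty)^K$, let $R(\vec v, \vec v'; \vec r)$ be the same infimum over those routes that have, for each $i$, a vertex whose $i$th coordinate is at least $r_i$.

For $P \in \cM$, let $\hat{\vec u} \in \cB$ be obtained from $\vec u$ by raising its smallest entry to the second smallest. For two distributions $P$ and $P'$, put $\gvec\Delta = \gvec\mu' - \gvec\mu$ and define
\begin{equation}
D(P, P') = \min_{1 \leq k \leq K} R\big(\hat{\vec u}, \hat{\vec u}'; (\log|\Delta_i - \Delta_k|)_{i=1}^K\big).
\label{D}
\end{equation}
In words, one category $k$ is held in place, and the scale of every other category must at some stage be as large as its displacement.

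\begin{lemma}
\label{routes}
Routes have the following properties.
\begin{enumerate}
\item[(a)] If $\vec v, \vec v' \in \cB_k$ and $r_k = -\infty$, then
\begin{equation}
R(\vec v, \vec v'; \vec r)^2 = \sum_{i \neq k}\big[2\max(v_i, v_i', r_i) - v_i - v_i'\big]^2 .
\label{sheet}
\end{equation}
In particular, $\rho$ restricts to the Euclidean distance on each sheet.
\item[(b)] In the definition of $R$, routes with at most $K(K+1)$ steps suffice.
\item[(c)] For $c \geq 0$, we have $R(\vec v, \vec v'; \vec r + c\vec 1) \leq R(\vec v, \vec v'; \vec r) + 2Kc$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $k = 1$. By analogy with the retraction of a building onto an apartment \cite{brihae}, map $\vec v \in \cB$ to the point of $\cB_1$ with coordinates $x_i = \max(v_i, \min_{j<i}v_j)$, $i \geq 2$. This map fixes $\cB_1$ and satisfies $x_i \geq v_i$ for $i \geq 2$. By induction, $(x_2, \ldots, x_i, \min_{j \leq i}v_j)$ is a rearrangement of $(v_1, \ldots, v_i)$. So, on each closed cone of a sheet $\cB_l$ in which the order of the coordinates is fixed, the map is a fixed permutation of $(v_j)_{j \neq l}$. A segment in $\cB_l$ splits into finitely many pieces lying in such cones, so the map does not lengthen any step.

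We may therefore restrict to routes in $\cB_1$. The total variation of coordinate $i$ is at least the bracket in \eqref{sheet}, and Minkowski's inequality gives the lower bound. It is attained by moving all coordinates simultaneously, each at its own constant speed, up to $\max(v_i, v_i', r_i)$ and then down to $v_i'$.

(b) Mark the endpoints and, for each $i$, one vertex that meets the $i$th constraint. If two steps between successive marks use the same sheet, replace them and everything between them by a single step. By (a), this does not increase the length. At most $K$ steps remain in each of at most $K + 1$ stretches.

(c) At the $i$th marked vertex, choose a sheet $\cB_k$ containing it with $k \neq i$. Within that sheet, insert a detour that raises coordinate $i$ by $c$ and returns.
\end{proof}

Each intersection $\cB_j \cap \cB_k$ with $j \neq k$ is a convex polyhedral cone. By (b), specifying such a cone for each vertex expresses $D$ as the minimum of finitely many finite-dimensional convex problems.

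\subsection{Upper bound}

The key observation is that, at fixed locations and scales, the temperature can be changed arbitrarily at bounded cost. We can therefore choose a convenient temperature for each kind of motion.

\begin{lemma}
\label{moves}
Let $P, P' \in \cM$ have coordinates $(\gvec\mu, \vec u, \tau)$ and $(\gvec\mu', \vec u', \tau')$.
\begin{enumerate}
\item[(a)] Each curve of constant $\gvec\mu$ and $\vec u$, with $0 < \tau < \infty$, has total length $O(K)$. In particular, $\cM$ is incomplete.
\item[(b)] If $\vec u' = \vec u$ and $\gvec\mu' = \gvec\mu + x\vec e_i$ with $|x| \leq e^{u_i}$, then $d(P, P') = O(K)$.
\item[(c)] If $\gvec\mu' = \gvec\mu$, $u_k = \min_i u_i$ and $u_k' = \min_i u_i'$, then
\[
d(P, P') \leq \Big(\sum_{i \neq k}(u_i - u_i')^2\Big)^{1/2} + O(K).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\vec X$ is a function of $\vec Z$, its information metric is at most the sum of the information metrics $\df s_i^2$ of the independent $Z_i$. Drop the index from $\alpha_i$, $G_i$ and $\omega_i$. The score of $Z_i$ is
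\[
(\log G - \psi(\alpha))\,\df\alpha + U\omega + V\,\df\tau/\tau ,
\]
where now $U = \alpha - G$ and $V = 1 + U[\log G - \psi(\alpha+1)]$. Integration by parts in $\log G$, as in Theorem \ref{metricthm}, gives
\begin{gather*}
\bb E(U^2) = \alpha, \qquad \bb E(UV) = 0, \qquad \bb E(V^2) = 1 + \kappa, \\
\bb E(U\log G) = -1, \qquad \bb E(V\log G) = 1/\alpha ,
\end{gather*}
where $\kappa = \kappa(\alpha)$. At fixed $\mu_i$ we have $\omega = \kappa\,\df\alpha/\alpha$, so
\[
\df s_i^2 = \Big(\frac{\df\alpha}{\alpha} + \frac{\df\tau}{\tau}\Big)^2 + \kappa\,\frac{\df\tau^2}{\tau^2} - \alpha\kappa(1-\kappa)\,\frac{\df\alpha^2}{\alpha^2}.
\]
If $u_i$ is also fixed, then $\df\tau/\tau = \df\log w(\alpha)$, and \eqref{wslope} gives
\[
\df s_i^2 = \bigg[\frac{\alpha^2 + \kappa\,(\alpha+2)^2}{4(\alpha+1)^2} - \alpha\kappa(1-\kappa)\bigg]\frac{\df\alpha^2}{\alpha^2}.
\]
By Lemma \ref{special}, the bracket is $O(\alpha)$ as $\alpha \to 0$. As $\alpha \to \infty$, its two terms are each $\frac12 + O(1/\alpha)$, so it is $O(1/\alpha)$. Hence $\int\df s_i$ over $0 < \alpha < \infty$ is a finite absolute constant. Now use $\df s \leq \sum_i\df s_i$.

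(b) By (a), we may move to the temperature $\tau = \sqrt2/\sigma_i$, at which $\alpha_i = 1$. By \eqref{metric}, changing $\mu_i$ by $x$ then costs at most $\tau|x| \leq \sqrt2$.

(c) Take a polygonal path from $\vec u$ to $\vec u'$, and follow it at fixed $\gvec\mu$ and $\tau$. As $\tau \to \infty$, we have $\tau\alpha_i \to e^{-u_i}$, $\df\alpha_i/\alpha_i \to -\df u_i$ and $\omega_i \to 0$, uniformly along the path. Since $a^2\psi'(a) \to 1$ as $a \to 0$, the metric \eqref{metric} tends to
\begin{equation}
\sum_i\df u_i^2 - \Big(\sum_i\theta_i\,\df u_i\Big)^2, \qquad \gvec\theta = \softmax(-\vec u).
\label{limit}
\end{equation}
By (a), $d(P, P')$ is at most $O(K)$ plus the length of the path in \eqref{limit}.

Choose the path that lowers $u_k$ to $\min(u_k, u_k')$, then moves the other coordinates linearly, and then raises the $k$th coordinate to $u_k'$. The middle stage costs at most its Euclidean length. During the other two stages, $x = \min_{i \neq k}u_i - u_k$ is non-negative and $1 - \theta_k^2 \leq 2Ke^{-x}$. Each of them therefore costs at most $2\sqrt{2K}$.
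\end{proof}

\begin{proposition}
\label{upper}
For all $P, P' \in \cM$, we have $d(P, P') \leq D(P, P') + O(K^3)$.
\end{proposition}

\begin{proof}
Fix $k$, and take a route admissible in \eqref{D} with at most $K(K+1)$ steps. Use Lemma \ref{moves}(c) to move the log-scales from $\vec u$ to $\hat{\vec u}$, along the route, and from $\hat{\vec u}'$ to $\vec u'$. For each $i \neq k$, pause at a vertex meeting the $i$th constraint and use Lemma \ref{moves}(b) to add $\Delta_i - \Delta_k$ to $\mu_i$. The final location is $\gvec\mu'$ modulo $\vec 1$. There are $O(K^2)$ moves, each with an excess cost of $O(K)$.
\end{proof}

\subsection{Lower bound}

To convert a path in $\cM$ into a route without losing a multiplicative factor, we replace the log-scales by conditional entropies.

\begin{lemma}
\label{eta}
There is a $1$-Lipschitz map $\gvec\eta : (\cM, d) \to (\cB, \rho)$ such that $\rho(\gvec\eta(P), \hat{\vec u}) = O(\sqrt K)$ for all $P$.
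\end{lemma}

\begin{proof}
Order the categories so that $\alpha_1 \geq \ldots \geq \alpha_K$. Let $(\eta_2, \ldots, \eta_K)$ be the isotonic regression of $(h_2, \ldots, h_K)$, that is, its Euclidean projection onto the convex cone $\eta_2 \leq \ldots \leq \eta_K$. Put $\eta_1 = \eta_2$. For $i \geq 2$, the projection satisfies
\begin{equation}
h_i \geq h_{i+1} \quad \Longrightarrow \quad \eta_i = \eta_{i+1},
\label{pool}
\end{equation}
since otherwise moving $\eta_i$ and $\eta_{i+1}$ towards each other by the same small amount would reduce the distance.

If $\alpha_i = \alpha_{i+1}$ with $i \geq 2$, then $h_i - h_{i+1} = F(A_{i-1}) - 2F(A_i) + F(A_{i+1}) \geq 0$ by convexity. By \eqref{pool}, categories with equal $\alpha_i$ therefore receive equal $\eta_i$. So $\gvec\eta$ does not depend on how ties are broken.

Projection onto a convex set is $1$-Lipschitz. By Proposition \ref{entropy}, $\gvec\eta$ therefore does not lengthen paths within a closed region where the order of the $\alpha_i$ is fixed. The distance $d$ may be computed using paths that are polygonal in $(\gvec\alpha, \gvec\mu, \tau)$, and these split into finitely many pieces lying in such regions. Hence $\gvec\eta$ is $1$-Lipschitz.

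In the chosen order $A_i \leq 2A_{i-1}$, so \eqref{hi}, \eqref{wslope} and Lemma \ref{special} give $h_i = u_i + O(1)$. The vector $(u_2, \ldots, u_K)$ lies in the cone and represents $\hat{\vec u} \in \cB_1$. The estimate follows by projecting.
\end{proof}

A path can achieve a large displacement at a small scale if it takes long enough. The next lemma shows that this saves only a bounded length.

\begin{lemma}
\label{surgery}
Let $L > 0$, let $\gvec\gamma : [0, L] \to (\cB, \rho)$ be $1$-Lipschitz, and put $r_i = \log\int_0^L e^{\gamma_i(t)}\,\df t$. Then $R(\gvec\gamma(0), \gvec\gamma(L); \vec r) \leq L + 9K^3$.
\end{lemma}

\begin{proof}
There are intervals $I_1, \ldots, I_K$ with disjoint interiors such that $\int_{I_i}e^{\gamma_i - r_i}\,\df t \geq 1/K$. They come from the moving-knife argument \cite{dubspa}: advance from $0$ until some index has collected $1/K$ of its integral, give that index the interval covered, and repeat with the remaining indices.

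Fix $i$. If $\gamma_i(t) \geq r_i$ for some $t \in I_i$, we select $\gvec\gamma(t)$ as a vertex. Suppose otherwise. The sheets $\cB_k$ with $k \neq i$ cover $\cB$, so for one of them the closed set $E = \{t \in I_i : \gvec\gamma(t) \in \cB_k\}$ satisfies
\[
\frac{1}{K^2} \leq \int_E e^{\gamma_i - r_i}\,\df t = \int_0^\infty e^{-g}\,|E_g|\,\df g, \qquad E_g = \{t \in E : \gamma_i(t) \geq r_i - g\}.
\]
Hence $|E_g| \geq e^{g/2}/(2K^2)$ for some $g > 0$. Let $t_-$ and $t_+$ be the first and last points of $E_g$, and let $l = t_+ - t_- \geq |E_g|$.

The points $\gvec\gamma(t_\pm)$ lie in the Euclidean space $\cB_k$, at distance at most $l$. In that space, take their midpoint and add $g$ to its $i$th coordinate, which becomes at least $r_i$. By the parallelogram law, the two steps from $\gvec\gamma(t_-)$ through this point to $\gvec\gamma(t_+)$ have total length at most
\[
\sqrt{l^2 + 4g^2} \leq l + 2g^2/l \leq l + 4K^2g^2e^{-g/2} \leq l + 9K^2 .
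\]
We select these three vertices.

Join $\gvec\gamma(0)$, all the selected vertices in time order, and $\gvec\gamma(L)$. Apart from at most $K$ such detours, the $\rho$-distance between successive vertices is at most the time elapsed.
\end{proof}

\begin{lemma}
\label{lower}
Let $P, P' \in \cM$ and $c \geq 0$. Let $\gvec\gamma$ be as in Lemma \ref{surgery}, with $\rho(\gvec\gamma(0), \hat{\vec u}) \leq c$ and $\rho(\gvec\gamma(L), \hat{\vec u}') \leq c$. Suppose that a Lipschitz path $\gvec\nu : [0, L] \to \bb R^K$ runs from $\bb E\vec Z$ to $\bb E\vec Z'$, modulo $\vec 1$, and satisfies
\begin{equation}
|\dot\nu_i - \dot\nu_j| \leq \exp[\max(\gamma_i, \gamma_j) + c]
\label{speed}
\end{equation}
almost everywhere, for all $i$ and $j$. Then $D(P, P') \leq L + O(K^3 + Kc)$.
\end{lemma}

\begin{proof}
Let $j(t)$ be the first index at which $\gvec\gamma(t)$ is smallest. Subtracting the primitive of $\dot\nu_{j(t)}(t)$ from every component of $\gvec\nu$, we may assume that $|\dot\nu_i| \leq e^{\gamma_i + c}$. With $\vec r$ as in Lemma \ref{surgery}, it follows from \eqref{moments} that, for some $b \in \bb R$ and all $i$,
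\[
|\Delta_i - b| \leq e^{r_i + c} + \sigma_i + \sigma_i' .
\]
Choose $k$ to minimize $|\Delta_k - b|$. Then $|\Delta_i - \Delta_k| \leq 2|\Delta_i - b|$, so
\[
\log|\Delta_i - \Delta_k| \leq \max(r_i, \hat u_i, \hat u_i') + c + \log 6 .
\]
Any route from $\hat{\vec u}$ to $\hat{\vec u}'$ reaches the levels $\hat u_i$ and $\hat u_i'$ at its endpoints. Lemma \ref{routes}(c) therefore gives $D(P, P') \leq R(\hat{\vec u}, \hat{\vec u}'; \vec r) + 2K(c + \log 6)$. By Lemma \ref{surgery}, $R(\hat{\vec u}, \hat{\vec u}'; \vec r) \leq L + 9K^3 + 2c$.
\end{proof}

\subsection{Distance formula and hyperbolicity}

We can now prove the main result.

\begin{theorem}
\label{main}
There is an absolute constant $C$ such that, for every $K \geq 2$, the Fisher--Rao distance between any two inverse Schl\"omilch distributions satisfies
\begin{equation}
|d(P, P') - D(P, P')| \leq CK^3 ,
\end{equation}
where $D$ is given by \eqref{D}.
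\end{theorem}

\begin{proof}
The upper bound on $d$ is Proposition \ref{upper}. For the lower bound, take a unit-speed path $P_t$, $0 \leq t \leq L$, from $P$ to $P'$. Put $\gvec\gamma(t) = \gvec\eta(P_t)$ and $\nu_i(t) = \bb E_{P_t}(Z_i - Z_1)$. By the Cauchy--Schwarz inequality and \eqref{moments},
\[
|\dot\nu_i - \dot\nu_j| = |\Cov(S, Z_i - Z_j)| \leq (\sigma_i^2 + \sigma_j^2)^{1/2}.
\]
Lemma \ref{eta} gives $u_i \leq \hat u_i \leq \gamma_i + O(\sqrt K)$ along the path. So Lemma \ref{lower} applies with $c = O(\sqrt K)$, and $D(P, P') \leq L + O(K^3)$. Take the infimum over paths.
\end{proof}

In two cases, the minimization over routes can be done explicitly. Let $d_{\bb H}$ be the distance in a Poincar\'e half-space of curvature $-1$, so that
\[
d_{\bb H}\big((x, \sigma), (x', \sigma')\big) = 2\log\frac{\sqrt{|x - x'|^2 + (\sigma - \sigma')^2} + \sqrt{|x - x'|^2 + (\sigma + \sigma')^2}}{2\sqrt{\sigma\sigma'}} .
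\]
The numerator is between one and four times $\max(\sigma, \sigma', |x - x'|)$, so
\begin{equation}
d_{\bb H}\big((x, \sigma), (x', \sigma')\big) = 2\log\max(\sigma, \sigma', |x - x'|) - \log(\sigma\sigma') + O(1).
\label{coarse}
\end{equation}

\begin{corollary}
\label{binary}
For $K = 2$, map $\cM$ onto the hyperbolic plane by $\Phi(P) = (\mu_2 - \mu_1, \max(\sigma_1, \sigma_2))$. Then $d(P, P') = d_{\bb H}(\Phi(P), \Phi(P')) + O(1)$ for all $P$ and $P'$.
\end{corollary}

\begin{proof}
Here $\cB = \cB_1 = \cB_2$. Compare \eqref{sheet} with \eqref{coarse}.
\end{proof}

\begin{corollary}
\label{balanced}
If all the ratios $\alpha_i/\alpha_j$ and $\alpha_i'/\alpha_j'$ are at most $\lambda$, then
\begin{equation}
d(P, P') = \min_k\bigg(\sum_{i \neq k}d_{\bb H}\big((\mu_i - \mu_k, \sigma_i), (\mu_i' - \mu_k', \sigma_i')\big)^2\bigg)^{1/2} + O_{K,\lambda}(1).
\label{product}
\end{equation}
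This includes all pairs of Concrete distributions, for which $\mu_i - \mu_k = \tau^{-1}\log(\beta_i/\beta_k)$ and $\sigma_i = \sqrt2/\tau$.
\end{corollary}

\begin{proof}
By \eqref{wslope}, $|u_i - u_1| \leq \log\lambda$, and likewise for $\vec u'$. Replacing the endpoints in \eqref{D} by $u_1\vec 1$ and $u_1'\vec 1$ therefore changes $D$ by at most $2\sqrt K\log\lambda$. These endpoints lie in every sheet, so \eqref{sheet} applies for every $k$. Now use \eqref{coarse}.
\end{proof}

A metric space is Gromov hyperbolic if, for all quadruples of points, the two largest of the three sums of distances over complementary pairs differ by at most a fixed constant \cite{brihae}. This property is unaffected by bounded additive errors.

\begin{corollary}
The inverse Schl\"omilch family is Gromov hyperbolic if and only if $K = 2$. For every $K$, there is a map $\bb R^{K-1} \to \cM$ that preserves distances up to an additive error $O(K^3)$.
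\end{corollary}

\begin{proof}
On the distributions with $\gvec\mu = \vec 0$, $\tau = 1$ and $\vec u \in \cB_1$, the function $D$ is the Euclidean distance of $\bb R^{K-1}$, by Lemma \ref{routes}(a). For $K \geq 3$, large squares then violate the four-point condition. For $K = 2$, apply Corollary \ref{binary}.
\end{proof}

\begin{corollary}
Let $d_{\gvec\alpha}$ be the hyperbolic distance within the leaf of fixed $\gvec\alpha$. On this leaf,
\begin{equation}
\frac{1}{\ell(\gvec\alpha)}\,d_{\gvec\alpha} - O_{\gvec\alpha}(1) \leq d \leq \frac{\sqrt{K-1}}{\ell(\gvec\alpha)}\,d_{\gvec\alpha} + O_{\gvec\alpha}(1),
\end{equation}
and both coefficients are optimal. In particular, no sufficiently long geodesic of a leaf is a shortest path in $\cM$.
\end{corollary}

\begin{proof}
Let $m = 2\log\max(1/\tau, 1/\tau', \max_{i,j}|\Delta_i - \Delta_j|) + \log(\tau\tau')$. The coordinates of Theorem \ref{leaves} and \eqref{coarse} give $d_{\gvec\alpha} = \ell(\gvec\alpha)m + O_{\gvec\alpha}(1)$. For each $k$, the largest of the $K - 1$ distances in \eqref{product} is $m + O_{\gvec\alpha}(1)$, which proves both bounds. If $\gvec\Delta = \vec 0$, all these distances are equal. If $\tau = \tau'$ and $\gvec\Delta$ is a multiple of $\vec e_K$, only one of them is non-zero for $k = 1$. In both cases $m$ can be arbitrarily large, which proves optimality. The last assertion follows from $\ell(\gvec\alpha)^2 > K - 1$.
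\end{proof}

\section{Log-concave noise}

Enlarging the Concrete family to $\cM$ shortens distances at leading order. We finally show that this does not happen again for a much greater enlargement.

Let $\cL$ be the set of laws of $\softmax(\vec Z)$, where the $Z_i$ are independent and have arbitrary log-concave densities. It contains $\cM$. We represent its members by their log-ratio densities $p$, and define $p_i$, $H_i$ and $h_i$ as before. The Fisher--Rao length of a path in $\cL$ is its length for the metric $\delta(p, q) = 2\|\sqrt p - \sqrt q\|_{L^2}$. For smooth paths in $\cM$, this is the usual length. Let $d_{\cL}$ be the resulting path distance.

We use the following facts about log-concave densities on $\bb R^n$.
\begin{enumerate}
\item[(i)] Their images under surjective linear maps are log-concave \cite{prekopa}. In particular, each $p_i$ is log-concave.
\item[(ii)] If a sequence of them converges weakly to a density, then the limit is log-concave, and the convergence holds almost everywhere and for all moments \cite{culsam}.
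\item[(iii)] Those with mean zero and identity covariance have a common upper bound $e^{b - a|x|}$, with $a > 0$ and $b$ depending only on $n$ \cite{kimsam}. By an affine change of variables, there is such a bound whenever the means, covariances and inverse covariances are bounded.
\item[(iv)] Each such density $p$ satisfies $\Var_p(\log p) \leq n$ \cite[Theorem 2.3]{frmawa}.
\end{enumerate}

\begin{lemma}
\label{continuity}
Let $q$ run through a sequence of log-concave densities on $\bb R^{K-1}$ converging weakly to a density $p$. Then $\Cov_q(\log q_i, \log q_j) \to \Cov_p(\log p_i, \log p_j)$, and
\begin{equation}
H_i(q) - H_i(p) = -2\int(\sqrt q - \sqrt p)\sqrt p\,[\log p_i + H_i(p)] + o(\delta(p, q)).
\label{dH}
\end{equation}
Moreover, $|\bb E_q f - \bb E_p f| \leq [(\Var_p f)^{1/2} + o(1)]\,\delta(p, q)$ for every linear function $f$.
\end{lemma}

\begin{proof}
Put $\Lambda = \int_0^1\log[(1-x)p_i + xq_i]\,\df x$, which differs from $\log\max(p_i, q_i)$ by at most $1$. By (ii), each of $\sqrt q\log q_i$, $\sqrt q\,\Lambda$ and $\sqrt p\,\Lambda$ tends to $\sqrt p\log p_i$ almost everywhere on $\{p > 0\}$. Their squared norms are $\int q_i(\log q_i)^2$, $\int q_i\Lambda^2$ and $\int p_i\Lambda^2$. These tend to $\int p_i(\log p_i)^2$, by (ii), (iii) and dominated convergence. Hence all three functions converge in $L^2$. Since also $\sqrt q \to \sqrt p$ in $L^2$, the covariances converge.

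Next, using $\int(q_i - p_i) = 0$, we have
\[
H_i(q) - H_i(p) = -\int(q - p)\Lambda = -\int(\sqrt q - \sqrt p)(\sqrt q + \sqrt p)\Lambda .
\]
This gives \eqref{dH}, because $\int(\sqrt q - \sqrt p)\sqrt p = -\delta(p, q)^2/8$. For the last claim, apply the Cauchy--Schwarz inequality to $\int(\sqrt q - \sqrt p)(\sqrt q + \sqrt p)(f - \bb E_p f)$ and use (ii).
\end{proof}

\begin{theorem}
For every $\varepsilon > 0$ and all $P, P' \in \cM$,
\begin{equation}
d_{\cL}(P, P') \leq d(P, P') \leq (1 + \varepsilon)\,d_{\cL}(P, P') + O_{K,\varepsilon}(1).
\end{equation}
Consequently, for fixed $K$, the ratio $d_{\cL}/D$ tends to $1$ uniformly as $D \to \infty$.
\end{theorem}

\begin{proof}
The first inequality holds because $\cM \subset \cL$. For the second, write $s_i = \frac12\log\Var Z_i$, and form $\hat{\vec s} \in \cB$ by raising the smallest entry as before. We construct a map $\gvec\eta : \cL \to \cB$ such that, for all $p$,
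\begin{equation}
\rho(\gvec\eta(p), \hat{\vec s}) = O_{K,\varepsilon}(1), \qquad \limsup_{q \to p}\frac{\rho(\gvec\eta(p), \gvec\eta(q))}{\delta(p, q)} \leq 1 + \varepsilon .
\label{goal}
\end{equation}
This suffices. Along a path of length $L$ parameterized by arc length, $\gvec\eta$ is then $(1+\varepsilon)$-Lipschitz. By Lemma \ref{continuity}, the log-ratio means are Lipschitz and satisfy \eqref{speed} with $c = O_{K,\varepsilon}(1)$. At the endpoints, $s_i = u_i + O(1)$ by \eqref{moments}. After slowing the path by a factor $1 + \varepsilon$, Lemma \ref{lower} gives $D \leq (1+\varepsilon)L + O_{K,\varepsilon}(1)$, and Theorem \ref{main} finishes the argument.

For $K = 2$, the map $\gvec\eta = (H_2, H_2)$ satisfies \eqref{goal}, by (iii), (iv) and \eqref{dH}. Now let $K \geq 3$. The variances of the differences $Z_i - Z_j$ then determine $\vec s$, which is a continuous function of $p$.

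Firstly, we define the map. Call an order of the categories \emph{good} if $s_i \leq s_j + 1$ whenever $i < j$. In a good order, the vector
\[
W_i = e^{-s_i}[Z_i - Z_1 - \bb E(Z_i - Z_1)], \qquad i = 2, \ldots, K,
\]
has covariance eigenvalues in $[1, 1 + e^2K]$. By (iii), its marginals have bounded entropies, so $|h_i - s_i| \leq c_K$ for a constant $c_K$. Fix $N > 4c_K + 8$. Let $(\eta_2, \ldots, \eta_K)$ be the isotonic regression of $(h_i - iN)_{i=2}^K$, and let $\eta_1 = \eta_2$.

Secondly, we check that the choice of good order does not matter. Let $s_{(1)} \leq \ldots \leq s_{(K)}$ be the sorted values, so that $|s_i - s_{(i)}| \leq 1$. By \eqref{pool},
\begin{equation}
\eta_i < \eta_{i+1} \quad \Longrightarrow \quad s_{(i+1)} - s_{(i)} > N - 2c_K - 2 > N/2 + 2 .
\label{jump}
\end{equation}
Call $i \in \{2, \ldots, K-1\}$ a \emph{cut} if $s_{(i+1)} - s_{(i)} > N/2$. The cuts divide $\{2, \ldots, K\}$ into blocks $J$ of consecutive indices, and $\gvec\eta$ is constant on each block. It is therefore also the projection onto the cone of non-decreasing vectors that are constant on blocks, and depends only on the sums $h_J = \sum_{i \in J}h_i$. These sums are determined by $H_K$ and the $H_i$ at the cuts. At a cut $i$, the first $i$ categories form the same set in every good order. The entropy $H_i$ depends only on this set, since changing the reference category is a linear map of determinant $\pm1$. So $\gvec\eta$ is well defined. Using the sorted order, we see that $\rho(\gvec\eta, \hat{\vec s}) = O_{K,N}(1)$.

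Thirdly, fix $p$ and use its sorted order. For $q$ near $p$, this order is good for $q$, and \eqref{jump} shows that $\gvec\eta(q)$ is constant on the blocks of $p$. Thus
\[
\rho(\gvec\eta(p), \gvec\eta(q))^2 \leq \sum_J\frac{[h_J(q) - h_J(p)]^2}{|J|}.
\]
For $J = \{i+1, \ldots, j\}$, put $T_J = \log(p_j/p_i)$. By \eqref{dH}, the upper limit in \eqref{goal} is at most $\sqrt\lambda$, where $\lambda$ is the largest eigenvalue of the covariance matrix of the variables $T_J/\sqrt{|J|}$.

Finally, we claim that $\lambda \leq (1+\varepsilon)^2$ for all $p$, once $N$ is large enough in terms of $K$ and $\varepsilon$. Otherwise there is a sequence of counterexamples with $N \to \infty$, which we may take to have the same blocks. Passing from the log-ratios to $(W_2, \ldots, W_K)$ changes each $T_J$ only by a constant. By (iii) and (ii), a subsequence of the laws of this vector converges to a log-concave density. For every $i$ beyond the first block, $e^{-s_i}(Z_1 - \bb E Z_1) \to 0$ in probability, so the blocks are independent in the limit. There $T_J$ is the log-density of block $J$. The limiting $T_J$ are thus independent, and $\Var T_J \leq |J|$ by (iv). Lemma \ref{continuity} gives $\limsup\lambda \leq 1$ along the subsequence, a contradiction.
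\end{proof}

\end{document}
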